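# A Single Terminal Constraint for Backup Control Barrier Functions with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backup control barrier functions with memory enlarge their terminal set by storing balls along backup trajectories, and the resulting safety filter has one terminal constraint per ball. We ask whether one differentiable barrier function can replace these constraints, with a gain that does not depend on what is stored. We construct such a function from hyperbolic geometry. It is positive exactly on the union of the interiors of the base set and the stored balls, and it has a locally Lipschitz gradient there. When the base set is a ball, the function and its gradient are given by a convex quadratic program in $n+1$ variables. Its decay rate along the backup flow is then at most the largest local contraction rate of that flow, for every certified family. In the worst case, no positive function bounded by a multiple of the distance to the boundary does better. Other base sets add a term that is independent of the stored balls, provided the backup dynamics have a Lipschitz Jacobian. With a uniform bound on the contraction rate, we obtain a filter with one terminal constraint that stays feasible and safe from every state of positive margin as the memory grows. In a planar example, the existing filter has finite range for all fixed gains and all stored families, whereas the new filter, with suitable stored balls, never intervenes.

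## I. Introduction

Control barrier functions (CBFs) turn a safety requirement into an affine constraint on the control input [2]. Under input bounds, the main difficulty is to keep this constraint feasible. Backup CBFs do so by predicting the motion under a backup controller and requiring the prediction to end in an invariant terminal set [3], [4].

Uzun and Daş [1] enlarge the terminal set online by storing certified chains of balls. They describe the union by a maximum of quadratic functions. Since this maximum is not differentiable, their filter imposes a terminal constraint for each ball, relaxed by the gap between that ball's function and the maximum. Their example stores 6229 balls. Feasibility is obtained by dropping the drift term from these constraints, and the decay constant in their invariance proof depends on the stored family. This raises a question: *does the certified region have a single differentiable barrier function whose decay rate is independent of the memory?*

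Unions of safe sets have been treated in several ways. The maximum represents a union exactly but is nonsmooth [5]. Soft maxima are smooth but change the set [6]. Combinatorial CBFs preserve the set and give continuous controllers by keeping one gap-relaxed constraint per member [7]. For unions whose members are CBFs, compatibility and verification are studied in [8], [9]. A stored ball, however, need not be controlled invariant on its own. R-functions [10] and regularized distances [11] describe a set exactly by a function that is differentiable in its interior, but these constructions do not address the dynamics. We know of no earlier barrier function for these unions that is exact, differentiable, computable by convex optimization, and has a decay rate independent of the family.

Our starting point is the normalization in [1]. The function $(r^2-\|x-c\|^2)/r$ attached there to a ball is twice the reciprocal of the density of the ball's hyperbolic metric. Its supremum over all balls in a bounded domain gives the Thurston, or Kulkarni–Pinkall, metric. The $C^{1,1}$ regularity of this metric and its relation to hyperbolic convex hulls are classical [12], [13]. We apply that idea to a prescribed collection of balls. Related smoothing devices are Edelsbrunner's skin surfaces [14] and Lasry–Lions regularization [15]. The new observation is that the exposure inequality of [1] makes the smoothed function a barrier function, with no loss in the rate. We prove the following.

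1. The *conformal envelope* of a collection of balls is positive exactly on the union of their interiors, where it satisfies gradient estimates with absolute constants. For finitely many balls it is computed by a quadratic program (QP).
2. If the base set is a ball, the envelope of every certified family satisfies $\nabla G\,f_{\mathrm b}\ge-\nu G$, where $\nu$ bounds the local contraction rate of the backup dynamics $f_{\mathrm b}$. A family-independent rate also holds for other base sets when $f_{\mathrm b}$ has a Lipschitz Jacobian.
3. With any gain above this rate, one terminal constraint, drift included, gives a feasible and safe filter on the states of positive margin, also under online appends.
4. On one planar system, the filter of [1] has finite range for every choice of its fixed gains, whatever is stored. The new filter follows the nominal controller forever along a suitable sequence of appends.

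Section II recalls the setting. Section III constructs the envelope and bounds its decay, and Section IV gives the filter. Section V contains the example, and Section VI concludes.

## II. Preliminaries

*Notation:* We choose linear coordinates in which the fixed quadratic norm of [1] is the Euclidean norm $\|\cdot\|$. Gradients are row vectors. Balls are closed and have positive radius. For $B=B(c,r)$, the *power function* and the *ball function* are

$$\pi_B(x)\triangleq r^2-\|x-c\|^2,\qquad \beta_B(x)\triangleq\pi_B(x)/r .$$

With $s^+\triangleq\max\{s,0\}$, nested balls satisfy

$$B\subseteq B'\ \Longrightarrow\ \beta_B\le\beta_{B'}\ \text{ and }\ \pi_B^+\le\pi_{B'}^+ . \tag{1}$$

The first inequality is [1, Lemma 2]. The second follows by multiplying by the radii.

### A. Backup Dynamics and Ball Families

The system is $\dot x=f(x)+g(x)u$, with $x\in\mathbb R^n$, $f$ and $g$ of class $C^1$, and $u$ in a compact convex polytope $\mathcal U$. The safe set is $\mathcal C_{\mathrm S}=\{\min_i h_i\ge0\}$ for finitely many $C^1$ functions $h_i$, and its interior is $\{\min_i h_i>0\}$.

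A $C^1$ backup controller $\mathbf k_{\mathrm b}:\mathbb R^n\to\mathcal U$ gives the field $f_{\mathrm b}\triangleq f+g\mathbf k_{\mathrm b}$, assumed to grow at most linearly. We write $\varphi_{\mathrm b}$ for its flow, $x_\tau\triangleq\varphi_{\mathrm b}(\tau,x)$, and $\Phi_{\mathrm b}\triangleq\partial\varphi_{\mathrm b}/\partial x$. Then

$$\Phi_{\mathrm b}(\tau,x)f_{\mathrm b}(x)=f_{\mathrm b}(x_\tau). \tag{2}$$

A *base set* is a compact set $S_0=\{b_0\ge0\}\subseteq\mathcal C_{\mathrm S}$, where $b_0$ is $C^1$, $\operatorname{int}S_0=\{b_0>0\}$, and $\nabla b_0f_{\mathrm b}\ge-\lambda_0|b_0|$ on $\{|b_0|<\varepsilon_0\}$ for some $\lambda_0\ge0$ and $\varepsilon_0>0$. It is forward invariant under $f_{\mathrm b}$ [1]. We fix a base set with nonempty interior and a horizon $T>0$.

**Definition 1** ([1]). A *ball family* $\mathcal A$ consists of $S_0$, with index $0$, and finitely many stored balls $S_a=B(c_a,R_a)$ arranged in an ordered list of *links*. A link is a sequence of at least two balls. Its last ball is a *dock*, whose successor $p(a)$ is $0$ or a ball of an earlier link. Every other ball is a *flow step*, with a duration $\vartheta_a>0$ and with the next ball as its successor. The following conditions are required.

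- *Safety:* $S_a\subseteq\mathcal C_{\mathrm S}$.
- *Arrival:* $\varphi_{\mathrm b}(\vartheta_a,S_a)\subseteq S_{p(a)}$ at each flow step.
- *Exposure:* at each flow step, with $d_a\triangleq c_{p(a)}-c_a$ and $E_a\triangleq\|d_a-\vartheta_af_{\mathrm b}(c_a)\|$,
$$R_{p(a)}^2\ge(1+2\mu_a\vartheta_a)R_a^2+\|d_a\|^2+2R_aE_a, \tag{3}$$
where $\mu_a$ satisfies, for all $x$ in a neighborhood of $S_a$,
$$(x-c_a)^\top\big(f_{\mathrm b}(x)-f_{\mathrm b}(c_a)\big)\le\mu_a\|x-c_a\|^2. \tag{4}$$
- *Docks:* $S_a\subseteq S_{p(a)}$ at each dock. If $p(a)=0$, then also $\beta_{S_a}\le b_0$ near $S_a$.
- *Horizon:* the durations in each link sum to at most $T$.

For stored balls we abbreviate $\pi_a\triangleq\pi_{S_a}$ and $\beta_a\triangleq\beta_{S_a}$, and we set $\beta_0\triangleq b_0$. With $H_{\mathcal A}\triangleq\max_a\beta_a$, the *certified region* and the *open certified region* are

$$\mathcal R_{\mathcal A}\triangleq\bigcup_aS_a=\{H_{\mathcal A}\ge0\},\qquad \Omega_{\mathcal A}\triangleq\bigcup_a\operatorname{int}S_a=\{H_{\mathcal A}>0\}.$$

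### B. The Gap-Relaxed Filter

The *operating set* consists of the states with $x_T\in\mathcal R_{\mathcal A}$ and $x_\tau\in\mathcal C_{\mathrm S}$ for all $\tau\in[0,T]$. The states of *positive margin*, from which [1] proves that closed loop solutions exist, form its open subset

$$\mathcal X_{\mathcal A}\triangleq\{x:\ x_T\in\Omega_{\mathcal A},\ h_i(x_\tau)>0\ \ \forall i,\ \forall\tau\in[0,T]\}.$$

Let $\mathbf k_{\mathrm p}(t,x)$ be a continuous nominal controller and let $\mathbf W\succ0$. On the operating set, the filter of [1] minimizes $\|u-\mathbf k_{\mathrm p}\|_{\mathbf W}^2$ over $u\in\mathcal U$ subject to

$$\nabla h_i(x_\tau)\Phi_{\mathrm b}(\tau,x)g(x)(u-\mathbf k_{\mathrm b}(x))\ge-\alpha_i(h_i(x_\tau)) \tag{5}$$

for all $i$ and $\tau\in[0,T]$, and

$$\nabla\beta_a(x_T)\Phi_{\mathrm b}(T,x)g(x)(u-\mathbf k_{\mathrm b}(x))\ge-\widehat\alpha_a(H_{\mathcal A}(x_T))-\rho\big(H_{\mathcal A}(x_T)-\beta_a(x_T)\big) \tag{6}$$

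for all $a\in\mathcal A$. Here $\widehat\alpha_0=\alpha_0$, and $\widehat\alpha_a(\zeta)=\alpha_{\mathrm b}(R_a\zeta)/R_a$ for stored balls. The gains $\alpha_i,\alpha_0,\alpha_{\mathrm b}$ are locally Lipschitz extended class-$\mathcal K$ functions, and $\rho\ge0$ is continuous with $\rho(0)=0$. None of them depends on the family.

An *append path* $t\mapsto\mathcal A(t)$ is a right-continuous, piecewise constant path of ball families. It changes only by appending links, at finitely many times in each bounded interval. Closed loop solutions are continuous, and $C^1$ between updates. Under the filter above, solutions that start in the operating set remain in the current operating set [1, Corollary 1].

## III. The Conformal Envelope

We first define the envelope for an arbitrary collection of balls, without reference to the dynamics. We then bound its decay for ball families.

### A. Construction and Regularity

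For $y\in\mathbb R^n$ and $z>0$, let

$$q_{y,z}(x)\triangleq\big(z^2+\|x-y\|^2\big)/z .$$

These convex paraboloids are easy to compare with ball functions.

**Lemma 1.** *For $B=B(c,r)$,*

$$\min_x\big[q_{y,z}(x)-\beta_B(x)\big]=\frac{z^2-\pi_B(y)}{z+r}.$$

*Proof.* The difference is $\|x-y\|^2/z+\|x-c\|^2/r+z-r$. The sum of its first two terms has minimum $\|y-c\|^2/(z+r)$. ∎

**Definition 2.** Let $\mathcal B$ be a nonempty collection of balls with bounded union, and let $\Omega$ be the union of their interiors. Set

$$\pi\triangleq\sup_{B\in\mathcal B}\pi_B^+,\qquad \Pi\triangleq\{(y,z):z>0,\ z^2\ge\pi(y)\}.$$

The *conformal envelope* of $\mathcal B$ is

$$G(x)\triangleq\inf_{(y,z)\in\Pi}q_{y,z}(x). \tag{7}$$

By Lemma 1, $G$ is the lower envelope of the paraboloids $q_{y,z}$ that lie above every ball function. Geometrically, $\Pi$ is the upper half-space with a half-ball removed over each $B$, and this set is convex in the hyperbolic metric. The function $\pi$ is Lipschitz, because $\pi_{B(c,r)}^+$ is $2r$-Lipschitz.

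When $\mathcal B$ consists of all balls in a domain, $2/G$ is the Kulkarni–Pinkall density. The next theorem adapts its classical regularity to arbitrary collections, with explicit constants and a formula for evaluation.

**Theorem 1.** *The conformal envelope has the following properties.*

*(a) It is positive on $\Omega$, vanishes elsewhere, and does not decrease when balls are added. Moreover,*

$$\sup_{B\in\mathcal B}\beta_B(x)\le G(x)\le\min\big\{\sqrt{\pi(x)},\ 2\operatorname{dist}(x,\mathbb R^n\setminus\Omega)\big\}.$$

*(b) For $x\in\Omega$,*

$$\begin{aligned}G(x)^{-2}=\max_{w\in\mathbb R,\ v\in\mathbb R^n}\ & w-\|v\|^2\\ \text{s.t. }\ & w\,\pi_B(x)\le1+2v^\top(c-x)\quad\forall B=B(c,r)\in\mathcal B .\end{aligned} \tag{8}$$

*The maximizer $(w,v)$ of (8) and the minimizer $(y,z)$ of (7) exist and are unique. We have $z^2=\pi(y)$, the segment from $x$ to $y$ lies in $\Omega$, and $G$ is differentiable at $x$ with*

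$$\nabla G(x)=2G(x)v^\top=2(x-y)^\top/z. \tag{9}$$

*(c) For all $x,x'\in\Omega$,*

$$\|\nabla G(x)\|<2,\qquad \|\nabla G(x)-\nabla G(x')\|\le\frac{4\|x-x'\|}{\min\{G(x),G(x')\}}.$$

*Proof.* Deferred to Appendix A. ∎

We call $y$ the *foot* of $x$. The constants in (c) do not depend on the dimension or on the number, sizes and overlaps of the balls.

### B. Decay along the Backup Flow

To bound a directional derivative of $G$ at $x$, it is enough to control $\pi$ at the foot of $x$.

**Lemma 2.** *Let $x\in\Omega$ have foot $y$. If $\xi,\eta\in\mathbb R^n$ and $\kappa\ge0$ satisfy*

$$(x-y)^\top(\xi-\eta)\ge-\kappa\|x-y\|^2,\qquad \limsup_{s\downarrow0}\frac{\pi(y-s\eta)-\pi(y)}{s}\le2\kappa\,\pi(y), \tag{10}$$

*then $\nabla G(x)\xi\ge-\kappa G(x)$.*

*Proof.* Let $\kappa'>\kappa$. Since $z^2=\pi(y)$, the pair $(y-s\eta,(1+\kappa's)z)$ lies in $\Pi$ for all small $s\ge0$. The value of its paraboloid at $x$ is smallest at $s=0$, so its derivative there is nonnegative. Using (9) and letting $\kappa'\downarrow\kappa$, we obtain

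$$\nabla G(x)\eta\ge\kappa\|x-y\|^2/z-\kappa z .$$

The first condition in (10) gives $\nabla G(x)(\xi-\eta)\ge-2\kappa\|x-y\|^2/z$. Adding the two inequalities gives $\nabla G(x)\xi\ge-\kappa q_{y,z}(x)=-\kappa G(x)$. ∎

For a ball family $\mathcal A$, let $G_{\mathcal A}$ be the conformal envelope of the stored balls together with all balls contained in $S_0$. Then $\{G_{\mathcal A}>0\}=\Omega_{\mathcal A}$.

If $S_0$ is a ball, as in the quadrotor example of [1], then by (1) it can replace all the balls inside it. In that case (8) is a convex QP with $n+1$ variables and finitely many linear constraints.

**Theorem 2.** *Let $\mathcal D\subseteq\mathbb R^n$ and $\nu\ge0$ satisfy*

$$\xi^\top Df_{\mathrm b}(x)\,\xi\ge-\nu\|\xi\|^2\qquad\forall x\in\mathcal D,\ \forall\xi\in\mathbb R^n. \tag{11}$$

*Assume one of the following.*

*(i) $S_0$ is a ball. Set $\kappa\triangleq\nu$.*

*(ii) $Df_{\mathrm b}$ is $K$-Lipschitz on $S_0$. Set $\kappa\triangleq\nu+Kr_0/2$, where $r_0$ is the largest radius of a ball in $S_0$.*

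*Then every ball family with $\mathcal R_{\mathcal A}\subseteq\mathcal D$ satisfies*

$$\nabla G_{\mathcal A}(x)f_{\mathrm b}(x)\ge-\kappa\,G_{\mathcal A}(x)\qquad\forall x\in\Omega_{\mathcal A}. \tag{12}$$

*Proof.* Deferred to Appendix B. ∎

If $\mathcal C_{\mathrm S}$ is compact or $f_{\mathrm b}$ is globally Lipschitz, we may take $\mathcal D=\mathcal C_{\mathrm S}$. One rate, known before anything is stored, then serves all ball families. Since $\mathbf k_{\mathrm b}(x)\in\mathcal U$, (12) makes $G_{\mathcal A}$ a CBF on $\Omega_{\mathcal A}$ under the input bounds.

The rate in (i) cannot be improved in general, even by a nonsmooth function. Take $f_{\mathrm b}(x)=-\nu x$, $\mathcal A=\{0\}$ and $S_0=B(c,\|c\|)$ with $c\ne0$. This is a base set, because $b_0=\beta_{S_0}$ satisfies $\nabla b_0f_{\mathrm b}=\nu\|x\|^2/\|c\|-\nu b_0$. Suppose a function $V$ on $\operatorname{int}S_0$ satisfies $0<V\le C\operatorname{dist}(\cdot,\partial S_0)$ and decays along the flow at rate at most $\kappa$. As $0\in\partial S_0$,

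$$e^{-\kappa t}V(x)\le V(e^{-\nu t}x)\le Ce^{-\nu t}\|x\|\qquad\forall t\ge0,$$

which forces $\kappa\ge\nu$.

The proof of (ii) uses only compactness and forward invariance of $S_0$. Taking $\mathcal A=\{0\}$ therefore gives an explicit converse barrier theorem. The envelope of all balls in a compact set satisfies (12) on the interior of that set for every $C^{1,1}$ field that leaves the set forward invariant. Only the rate depends on the field.

## IV. Continuous-Time Safety Filter

Theorem 2 lets us use the usual terminal constraint of a backup CBF, drift included. For a gain $\gamma>\kappa$ and $x\in\mathcal X_{\mathcal A}$, define

$$\begin{aligned}\mathbf k_{\mathcal A}(t,x)\triangleq\operatorname*{arg\,min}_{u\in\mathcal U}\ &\|u-\mathbf k_{\mathrm p}(t,x)\|_{\mathbf W}^2\\ \text{s.t. }\ &(5)\quad\forall i,\ \forall\tau\in[0,T],\\ &\nabla G_{\mathcal A}(x_T)\Phi_{\mathrm b}(T,x)\big(f(x)+g(x)u\big)\ge-\gamma\,G_{\mathcal A}(x_T).\end{aligned} \tag{13}$$

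The last line replaces all the constraints (6). Its coefficients come from one solution of (8) at $x_T$.

**Theorem 3.** *Under the assumptions of Theorem 2, let $\gamma>\kappa$, and let $t\mapsto\mathcal A(t)$, $t\ge t_0$, be an append path with $\mathcal R_{\mathcal A(t)}\subseteq\mathcal D$.*

*(a) For each family $\mathcal A$ on the path and each $x\in\mathcal X_{\mathcal A}$, the input $\mathbf k_{\mathrm b}(x)$ strictly satisfies (5) and the terminal constraint of (13). The filter $\mathbf k_{\mathcal A}$ is well defined and continuous for $x\in\mathcal X_{\mathcal A}$.*

*(b) The closed loop under $\mathbf k_{\mathcal A(t)}$ has a solution from every state in $\mathcal X_{\mathcal A(t_0)}$. Every maximal solution is defined on $[t_0,\infty)$, satisfies $x(t)\in\mathcal X_{\mathcal A(t)}\subseteq\mathcal C_{\mathrm S}$, and obeys*

$$G_{\mathcal A(t)}(x_T(t))\ge e^{-\gamma(t-t_0)}\,G_{\mathcal A(t_0)}(x_T(t_0)). \tag{14}$$

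*Proof.* Deferred to Appendix C. ∎

By Theorem 1(a), the distance from the predicted endpoint to the complement of the certified region is at least half the right side of (14). This bound does not depend on later appends.

## V. Planar Corridor Example

We now show that (6) and (13) can lead to different closed loop behavior on the same certified regions. Write $x=(x^1,x^2)$ and consider

$$\dot x^1=u,\qquad\dot x^2=0,\qquad\mathcal U=[-1,1],\qquad h_1(x)=1-(x^2)^2\big(1+(x^1)^2\big). \tag{15}$$

The safe set is a narrowing corridor around the axis $x^2=0$. The backup controller is $\mathbf k_{\mathrm b}(x)=-\psi(x^1)$, where $\psi$ is smooth, odd and nondecreasing, with $\psi=1$ on $[1/2,\infty)$.

The unit ball lies in $\mathcal C_{\mathrm S}$. It is a base set with $b_0=1-\|x\|^2$, since $\nabla b_0f_{\mathrm b}=2x^1\psi(x^1)\ge0$. Theorem 2(i) applies with $\mathcal D=\mathbb R^2$ and $\nu=\max\psi'$. We take $\mathbf k_{\mathrm p}\equiv1$, $\mathbf W=1$ and $x(0)=0$.

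**Theorem 4.** *For this system and any $T>0$, the following hold.*

*(a) For every choice of $\alpha_1,\alpha_0,\alpha_{\mathrm b}$ and $\rho$, there is $X<\infty$ such that, for every append path, every solution under the filter (5)–(6) satisfies $x^1(t)\le X$ for all $t$.*

*(b) There are an append path and a number $\gamma_0$ such that, for every $\gamma>\gamma_0$ and every $\alpha_1$, the only solution under (13) is $x(t)=(t,0)$.*

*Proof.* Deferred to Appendix D. ∎

Part (a) applies in particular to the append path of (b), for which the nominal trajectory always has positive margin. The obstruction therefore comes from the constraints (6). A small ball that the predicted endpoint has just left has a small gap and a gradient of order one, so its constraint forces the input toward $\mathbf k_{\mathrm b}$.

Two natural modifications do not resolve this. The first is to multiply $\rho$ by a decision variable $\omega\ge0$ with penalty $c_\omega\omega^2$, following [8]. In the example, $(u,\omega)=(\mathbf k_{\mathrm b},0)$ is feasible with cost at most $4$, so the optimal $\omega$ is at most $2/\sqrt{c_\omega}$. Estimate (20) in Appendix D, with $\rho$ multiplied by this constant, again forces a negative input at all operating states far enough along the axis.

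The second is to use the function $V=\big(\sum_a(\beta_a^+)^\ell\big)^{1/\ell}$ with a fixed $\ell>1$, which is exact and is differentiable on $\Omega_{\mathcal A}$. It has no family-independent decay rate. To see this, take link $k$ of Appendix D and the point $(s_k-r_k/2,0)$. There, both balls of the link satisfy $\nabla\beta_af_{\mathrm b}\le-1$ and $\beta_a\le r_k$, and at least one has $\beta_a>0$. Appending more and more copies of the link drives $\nabla Vf_{\mathrm b}/V$ to a limit of at most $-1/r_k$, and $r_k\to0$ as $k\to\infty$. Such copies do not change $G_{\mathcal A}$.

## VI. Conclusion

Under the assumptions of Theorem 2, the open certified region of a ball family has one differentiable barrier function whose decay rate does not depend on the stored balls. No certificate beyond those of [1] is needed. The resulting filter has one terminal constraint, and it can use certified states that the gap-relaxed filter with fixed gains cannot reach.

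The evaluation problem (8) still has one linear constraint per ball, and it is semi-infinite for a general base set, so we claim no reduction in running time. Theorem 4(a) does not cover gap relaxations that are retuned as smaller balls are stored. As in [1], we prove continuity of the filter but not uniqueness of closed loop solutions in general.

## Appendix

### A. Proof of Theorem 1

*Part (a).* Lemma 1 gives $G\ge\beta_B$ for every $B\in\mathcal B$, so $G>0$ on $\Omega$. If $y\notin\Omega$, then $(y,z)\in\Pi$ for all $z>0$, and $\inf_zq_{y,z}(x)=2\|x-y\|$. This proves the distance bound and shows that $G=0$ outside $\Omega$. For $x\in\Omega$, the pair $(x,\sqrt{\pi(x)})$ gives $G(x)\le\sqrt{\pi(x)}$. Adding balls shrinks $\Pi$, so it cannot decrease $G$.

*Part (b).* Fix $x\in\Omega$. The substitution

$$w=\frac1{z^2+\|x-y\|^2},\qquad v=w(x-y)$$

maps $\mathbb R^n\times(0,\infty)$ bijectively onto $\{w>\|v\|^2\}$, and

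$$w-\|v\|^2=(wz)^2=q_{y,z}(x)^{-2}.$$

For $B=B(c,r)$, expanding $\|y-c\|^2$ about $x$ shows that $z^2\ge\pi_B(y)$ is equivalent to $w\pi_B(x)\le1+2v^\top(c-x)$. The point $(1/\pi(x),0)$ is feasible in (8) and has positive objective. Hence the supremum in (8) equals $G(x)^{-2}$.

Choose $B=B(c,r)\in\mathcal B$ with $\pi_B(x)>0$. Feasible points with nonnegative objective satisfy

$$\|v\|^2\le w\le\big(1+2v^\top(c-x)\big)/\pi_B(x),$$

so they form a compact set and a maximizer exists. Strict concavity in $v$ determines $v$, and the optimal value then determines $w$. Thus (7) also has a unique minimizer $(y,z)$. The map $(y,z)\mapsto q_{y,z}(x)$ has no critical point and $\pi$ is continuous, so $z^2=\pi(y)$.

We next find a ball function that touches $G$ from below at $x$. Put $\sigma\triangleq w-2\|v\|^2$. First-order optimality on the convex feasible set gives

$$w'\le\sigma+2v^\top v'\qquad\text{for all feasible }(w',v'). \tag{16}$$

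Taking $(w',v')=(1/\pi(x),0)$ shows that $\sigma>0$. Let $B_x$ be the ball with center $x+v/\sigma$ and radius $r_x\triangleq1/(\sigma G(x))$. Since $G(x)^{-2}=\sigma+\|v\|^2$, we have $\pi_{B_x}(x)=1/\sigma$ and $\beta_{B_x}(x)=G(x)$.

After division by $\sigma$, (16) is the constraint that $B_x$ would contribute to (8). Therefore $z'^2\ge\pi_{B_x}(y')$ for all $(y',z')\in\Pi$, and Lemma 1 yields

$$\beta_{B_x}\le G\le q_{y,z}\ \text{ on }\mathbb R^n,\qquad\text{with equality at }x. \tag{17}$$

It follows that $G$ is differentiable at $x$ and that the three gradients agree there. As $G(x)=1/(wz)$, this proves (9).

By (17) and (a), $x\in\operatorname{int}B_x\subseteq\Omega$. By (17) and Lemma 1, $\pi_{B_x}(y)=z^2>0$, so $y\in\operatorname{int}B_x$ too. The segment from $x$ to $y$ thus lies in $\Omega$.

*Part (c).* Since $x\in\operatorname{int}B_x$, we have $\|\nabla G(x)\|=\|\nabla\beta_{B_x}(x)\|<2$. Also $G(x)\le r_x$ and $G(x)=z(1+\|\nabla G(x)\|^2/4)\le2z$. With $M\triangleq1/\min\{G(x),G(x')\}$, (17) therefore gives

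$$-M\|\xi-x\|^2\le G(\xi)-G(x)-\nabla G(x)(\xi-x)\le2M\|\xi-x\|^2\qquad\forall\xi\in\mathbb R^n,$$

and the same holds with $x'$ in place of $x$.

Let $\delta\triangleq(x'-x)/2$, let $\|\eta\|=\|\delta\|$, and put $\xi_\pm\triangleq x+\delta\pm\eta$. Bound $G(\xi_+)-G(\xi_-)$ from below using the estimate at $x$, and from above using the estimate at $x'$. This gives

$$2\big(\nabla G(x)-\nabla G(x')\big)\eta\le2M\|\delta+\eta\|^2+4M\|\delta-\eta\|^2\le16M\|\delta\|^2 .$$

Maximizing over $\eta$ gives $\|\nabla G(x)-\nabla G(x')\|\le8M\|\delta\|=4M\|x-x'\|$. ∎

### B. Proof of Theorem 2

Let $x\in\Omega_{\mathcal A}$ have foot $y$. We apply Lemma 2 with $\xi=f_{\mathrm b}(x)$ and $\eta=f_{\mathrm b}(y)$. The first condition in (10) follows by integrating (11) along the segment from $y$ to $x$, which lies in $\Omega_{\mathcal A}\subseteq\mathcal D$.

For the second condition, let $\pi_0\triangleq\sup_{B\subseteq S_0}\pi_B^+$. Following successors from a dock shows that it is contained in a flow step or in $S_0$. By (1), $\pi$ is therefore the maximum of $\pi_0$ and the functions $\pi_a^+$ of the flow steps. This is a finite maximum of continuous functions. It suffices to verify the second condition in (10) for each term that attains the value $\pi(y)>0$.

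*A flow step.* We adapt the computation in [1, Lemma 3] to power functions. Suppose $\pi_a(y)=\pi(y)$ and put $e\triangleq y-c_a$, so that $\|e\|<R_a$. The inequality $\pi_a(y)\ge\pi_{p(a)}(y)$ and (3) give

$$-2e^\top d_a\ge R_{p(a)}^2-R_a^2-\|d_a\|^2\ge2\mu_a\vartheta_aR_a^2+2R_aE_a .$$

Together with (4), this yields

$$\begin{aligned}\vartheta_a\nabla\pi_a(y)f_{\mathrm b}(y)&=-2\vartheta_ae^\top\big(f_{\mathrm b}(y)-f_{\mathrm b}(c_a)\big)-2e^\top\big(\vartheta_af_{\mathrm b}(c_a)-d_a\big)-2e^\top d_a\\&\ge2\mu_a\vartheta_a\big(R_a^2-\|e\|^2\big)+2E_a\big(R_a-\|e\|\big)\\&\ge2\mu_a\vartheta_a\,\pi(y).\end{aligned}$$

Letting $x\to c_a$ in (4) and using (11) shows that $\mu_a\ge-\nu$. Hence $-\nabla\pi_a(y)f_{\mathrm b}(y)\le2\nu\pi(y)$, as required.

*The base set in case (i).* Let $S_0=B(c,R)$ and suppose $\pi_0(y)=\pi(y)$. Near $y$ we have $\pi_0=\pi_{S_0}$. Put $e\triangleq y-c$. The claim is trivial if $e=0$. Otherwise, let $\hat y\triangleq c+Re/\|e\|$. Forward invariance gives $e^\top f_{\mathrm b}(\hat y)\le0$. Integrating (11) between $y$ and $\hat y$ then gives

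$$e^\top f_{\mathrm b}(y)\le\nu\|e\|(R-\|e\|)\le\nu\pi_0(y).$$

Thus $-\nabla\pi_0(y)f_{\mathrm b}(y)\le2\nu\pi(y)$.

*The base set in case (ii).* Suppose again that $\pi_0(y)=\pi(y)$. By compactness, some ball $B\subseteq S_0$ satisfies $\pi_B(y)=\pi_0(y)$. Let $Z\triangleq\mathbb R^n\setminus\operatorname{int}S_0$, and let $Y\triangleq B\cap Z$, a compact subset of $\partial B$.

We claim that $y\in\operatorname{conv}Y$. If not, some affine function $\ell$ is positive at $y$ and negative on $Y$. The closed set $Z\cap\{\ell\ge0\}$ misses $B$, so on it $\pi_B\le-\delta(1+\|\cdot\|^2)$ for some $\delta>0$. On the rest of $Z$ we have $\pi_B\le0$ and $\ell<0$. Hence $\pi_B+\varepsilon\ell<0$ on $Z$ for small $\varepsilon>0$. This function is the power function of a ball in $S_0$, and it exceeds $\pi_B$ at $y$, a contradiction.

We can thus write $y=\sum_j\lambda_jy_j$ as a finite convex combination of points of $Y$. For $s\ge0$, define

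$$y_j(s)\triangleq\varphi_{\mathrm b}(-s,y_j),\qquad\bar y(s)\triangleq\sum_j\lambda_jy_j(s),\qquad Q(s)\triangleq\sum_j\lambda_j\|y_j(s)-\bar y(s)\|^2 .$$

Every ball $B'$ satisfies the identity

$$\pi_{B'}(\bar y(s))=\sum_j\lambda_j\pi_{B'}(y_j(s))+Q(s).$$

With $B'=B$ and $s=0$, it gives $Q(0)=\pi_0(y)$. The interior of $S_0$ is forward invariant, since the flow maps are homeomorphisms. Hence $y_j(s)\in Z$, and the identity gives $\pi_0(\bar y(s))\le Q(s)$.

The segments from $y$ to the $y_j$ lie in $B$, and $\sum_j\lambda_j(y_j-y)=0$. So (11) and Taylor's formula give

$$Q'(0)=-2\sum_j\lambda_j(y_j-y)^\top\big(f_{\mathrm b}(y_j)-f_{\mathrm b}(y)\big)\le2\nu Q(0),$$

$$\Big\|\sum_j\lambda_jf_{\mathrm b}(y_j)-f_{\mathrm b}(y)\Big\|\le\tfrac12KQ(0).$$

Since $\pi_0$ is $2r_0$-Lipschitz,

$$\begin{aligned}\pi_0\big(y-sf_{\mathrm b}(y)\big)&\le Q(s)+2r_0\|\bar y(s)-y+sf_{\mathrm b}(y)\|\\&\le\pi_0(y)\big(1+(2\nu+Kr_0)s\big)+o(s).\end{aligned}$$

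This is the required bound with $\kappa=\nu+Kr_0/2$. In both cases, Lemma 2 now gives (12). ∎

### C. Proof of Theorem 3

The continuity and rollout arguments follow the proof of [1, Theorem 3].

*Part (a).* At $u=\mathbf k_{\mathrm b}(x)$, the left side of (5) is zero and its right side is negative. By (2) and (12), the left side of the terminal constraint is at least $-\kappa G_{\mathcal A}(x_T)>-\gamma G_{\mathcal A}(x_T)$.

The constraints are affine in $u$ and, by Theorem 1(c), jointly continuous in $(\tau,x,u)$. The feasible set is therefore compact and convex, with a closed graph over $\mathcal X_{\mathcal A}$. Each feasible $u$ is a limit of the points $(1-s)u+s\mathbf k_{\mathrm b}(x)$, $s\in(0,1]$. These satisfy the constraints strictly, uniformly in $\tau$, so they remain feasible near $x$. The feasible set is thus continuous in $x$. Berge's theorem and strict convexity of the cost show that the minimizer is unique and continuous.

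*Part (b).* First fix $\mathcal A$. Peano's theorem gives local solutions in the open set $\mathcal X_{\mathcal A}$. Consider a solution on a bounded interval $[t_0,t_1)$. The terminal constraint reads $\frac d{dt}G_{\mathcal A}(x_T)\ge-\gamma G_{\mathcal A}(x_T)$, which proves (14) on this interval. Hence $x_T(t)$ stays in $Z\triangleq\{G_{\mathcal A}\ge\delta\}$ for some $\delta>0$. By Theorem 1, $Z$ is a compact subset of $\Omega_{\mathcal A}\subseteq\operatorname{int}\mathcal C_{\mathrm S}$.

Choose $m>0$ such that every $h_i$ is at least $m$ on $Z$ and along the rollout from $x(t_0)$. Choose $L$ with $\alpha_i(\zeta)\le L\zeta$ on $[0,m]$. For $t^*\in[t_0,t_1)$ and $\tau^*\in[0,T]$, set

$$\chi(t)\triangleq h_i\big(\varphi_{\mathrm b}(\tau^*+t^*-t,x(t))\big),\qquad\max\{t_0,t^*+\tau^*-T\}\le t\le t^* .$$

At the left endpoint, the argument of $h_i$ lies on the initial rollout or in $Z$, so $\chi\ge m$ there. By (2) and (5), $\dot\chi\ge-\alpha_i(\chi)$. The interval has length at most $T$, so $\chi(t^*)\ge me^{-LT}$.

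The solution therefore stays in

$$\{x:\ x_T\in Z,\ h_i(x_\tau)\ge me^{-LT}\ \ \forall i,\ \forall\tau\in[0,T]\}.$$

This is a closed subset of $\varphi_{\mathrm b}(-T,Z)$, and hence a compact subset of $\mathcal X_{\mathcal A}$. The velocity is bounded there, so the solution extends past $t_1$.

At an append from $\mathcal A$ to $\mathcal A'$, Theorem 1(a) gives $G_{\mathcal A}\le G_{\mathcal A'}$ and $\mathcal X_{\mathcal A}\subseteq\mathcal X_{\mathcal A'}$. The same $\gamma$ is admissible for $\mathcal A'$. Induction over the locally finite update times completes the proof. ∎

### D. Proof of Theorem 4

All solutions remain on the axis. There $\nabla h_1=0$, so (5) holds for every input.

*Part (a).* A ball $B(c,R)\subseteq\mathcal C_{\mathrm S}$ contains its vertical diameter, so

$$R\le\big(1+(c^1)^2\big)^{-1/2}\le1. \tag{18}$$

Let $\mathcal A$ be any ball family, and let $x=(s+T,0)$ lie in its operating set, with $s\ge T+3$. Then $x_T=(s,0)$, $\mathbf k_{\mathrm b}(x)=-1$ and $\Phi_{\mathrm b}(T,x)=I$. We claim that some stored ball $b$ meets the axis and satisfies

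$$R_b\le s-c_b^1\le2R_b. \tag{19}$$

Start from a stored ball $a$ containing $x_T$, for which $s-c_a^1\le R_a$. If equality holds, we are done. Otherwise, we follow its successors.

Suppose a stored ball $a$ meets the axis and $s-c_a^1<R_a$. By (18), $S_a\subseteq\{x^1>T+1\}$. Thus $p(a)\ne0$, the flow translates $S_a$ horizontally during $[0,T]$, and (4) forces $\mu_a\ge0$ if $a$ is a flow step.

By the arrival or docks condition, $S_{p(a)}$ contains a horizontal translate of $S_a$. It therefore meets the axis, and $R_{p(a)}\ge R_a$. Moreover, $\|c_{p(a)}-c_a\|\le R_{p(a)}$, by (3) at a flow step and by inclusion at a dock. Hence $s-c_{p(a)}^1<2R_{p(a)}$. So either $p(a)$ satisfies (19), or the argument applies again to $p(a)$. Every successor chain reaches $0$, so the first alternative eventually occurs. This proves the claim.

Since $S_b$ meets the axis, (19) gives $\|x_T-c_b\|^2\le5R_b^2$. Therefore

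$$\beta_b(x_T)\ge-4R_b,\qquad\partial_1\beta_b(x_T)\le-2 .$$

Put $\epsilon\triangleq1/(s-2)\le1$. By (18), $S_b$ and all stored balls containing $x_T$ have radius at most $\epsilon$. In particular, $0\le H_{\mathcal A}(x_T)\le\epsilon$. Let $L_{\mathrm b}$ be a Lipschitz constant of $\alpha_{\mathrm b}$ on $[0,1]$. As $u+1\ge0$, the constraint (6) for $b$ implies

$$2(u+1)\le L_{\mathrm b}\epsilon+\max_{[0,5\epsilon]}\rho . \tag{20}$$

The right side does not depend on $\mathcal A$ and tends to zero as $s\to\infty$. So there is $X>0$ such that, for every family, all feasible inputs are negative at operating states on the axis with $x^1\ge X$. Solutions remain in the operating set, so they cannot cross $x^1=X$.

*Part (b).* We first build the append path. Define

$$s_1\triangleq\tfrac34,\qquad\delta_k\triangleq\min\Big\{T,\frac1{32(s_k+1)^3}\Big\},\qquad s_{k+1}\triangleq s_k+\delta_k,\qquad r_k\triangleq\frac1{8s_k},$$

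and let $B_k\triangleq B((s_k,0),r_k)$. Then $s_k\to\infty$ and $r_k\le1/6$. By the mean value theorem, $r_k^2-r_{k+1}^2$ lies between $\delta_k/(32s_{k+1}^3)$ and $\delta_k/(32s_k^3)$. Hence

$$\delta_k^2\le r_k^2-r_{k+1}^2\le3r_k^2\delta_k. \tag{21}$$

Link $k$ consists of the flow step $B_{k+1}$, of duration $\delta_k$, and the dock $B_k$. The successor of the dock is $0$ if $k=1$, and is the identical first ball of link $k-1$ otherwise.

These links satisfy Definition 1:

- On $B_k$ we have $|x^2|\le1/(8s_k)$ and $1+(x^1)^2\le8s_k^2$, which gives safety.
- All the balls lie in $\{x^1\ge7/12\}$, near which $f_{\mathrm b}=(-1,0)$. Arrival follows from $r_{k+1}<r_k$, and exposure follows from (21) with $\mu_a=E_a=0$.
- The docks condition follows from $B_1\subseteq S_0$ and (1), and the horizon condition from $\delta_k\le T$.

For $t\in[j,j+1)$, $j=0,1,\dots$, let $\mathcal A(t)$ consist of links $1,\dots,N_j-1$, where $N_j$ is the first index with $s_{N_j}\ge j+2$. Since $\delta_k<r_k$ by (21), the segment $[0,j+2]\times\{0\}$ lies in $\Omega_{\mathcal A(t)}$. Let $\underline\pi>0$ be the minimum of $\pi$ on $[0,1]\times\{0\}$ for the family $\mathcal A(0)$, and set $\kappa_1\triangleq\max\{4,1/\underline\pi\}$.

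Fix $t\in[j,j+1)$, and let $y=(y^1,0)\in\Omega_{\mathcal A(t)}$ with $y^1<j+2$. We claim that each of the balls $S_0,B_1,\dots,B_{N_j}$ that attains $\pi(y)$ has a center $c$ with

$$y^1-c^1\le\kappa_1\pi(y). \tag{22}$$

This is clear if $y^1\le c^1$, which covers $B_{N_j}$. For $S_0$, the remaining case has $0<y^1<1$ and $\pi(y)\ge\underline\pi$, which gives (22). For $B_k$ with $k<N_j$ and $e\triangleq y^1-s_k>0$, the inequality $\pi_{B_k}(y)\ge\pi_{B_{k+1}}(y)$ and (21) give

$$e\le\frac{r_k^2-r_{k+1}^2+\delta_k^2}{2\delta_k}\le3r_k^2 .$$

Then $\pi(y)\ge r_k^2(1-9r_k^2)\ge\frac34r_k^2$, so $e\le4\pi(y)$. This proves (22).

Now let $x=(x^1,0)$ with $0\le x^1\le t$. Then $x_T\in[0,t]\times\{0\}$, so $x\in\mathcal X_{\mathcal A(t)}$. By reflection symmetry and uniqueness, the foot $y$ of $x_T$ lies on the axis. By (9) and Theorem 1(c), $\|x_T-y\|<z=\sqrt{\pi(y)}\le1$, so $y^1<j+2$. By (22), Lemma 2 applies with $\xi=\eta=(1,0)$ and $\kappa=\kappa_1$. It gives

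$$\partial_1G_{\mathcal A(t)}(x_T)\ge-\kappa_1G_{\mathcal A(t)}(x_T).$$

Since $\psi'\ge0$, the matrix $\Phi_{\mathrm b}(T,x)$ multiplies $(1,0)$ by a number in $(0,1]$. Therefore, for $\gamma>\gamma_0\triangleq\max\{\nu,\kappa_1\}$, the nominal input $u=1$ is feasible in (13), and the filter returns it.

Every solution satisfies $x^1(t)\le t$. It also satisfies $x^1(t)\ge0$, because its right derivative is $1$ whenever $x^1=0$. Hence $x(t)=(t,0)$. ∎
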